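# What the Nash-Sutcliffe loss elicits: Exact conditions for strict consistency and sharp bounds on the departure from the mean

Claude

*Autonomous unpublished manuscript*

**Abstract**: The Nash-Sutcliffe efficiency (NSE) is a standard score for predictions of time series. Tyralis and Papacharalampous (2026a) proved, under moment assumptions, that the loss $1-\mathrm{NSE}$ is strictly consistent for a weighted mean. They left open whether Gaussianity makes this functional agree with the ordinary mean. We prove strict consistency under a necessary and sufficient condition, for forecasts based on arbitrary information, and we settle the open problem. For a nondegenerate Gaussian series, the two functionals agree only when the mean is constant in time. Nevertheless, reporting the mean loses little expected NSE. We bound this regret in terms of an effective series length $r$. The bound is attained at every series length $d\ge4$ and is asymptotic to $16/(27r^2)$. It also holds for Gaussian scale mixtures. The optimal order $r^{-2}$ extends to all log-concave distributions and to one-step-ahead forecasts of Gaussian series. Finally, within a broad class of transformations of the loss, only the logarithm elicits the Gaussian mean exactly.

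## 1. Introduction

A score that ranks forecasts also tells the forecaster what to report. A loss function is strictly consistent for a functional when reporting that functional is the only way to minimize the expected loss (Gneiting 2011). Most forecasting models are built to predict a mean. When such models are ranked by the NSE, we need to know what the score rewards and how far this is from the mean.

### 1.1 A practical example: A signal in Gaussian noise

Let $\mathbf 1\in\mathbb R^d$, $d\ge2$, be the vector of ones. Write $\bar y=\mathbf 1^{\mathrm T}y/d$ and let $P=I-\mathbf 1\mathbf 1^{\mathrm T}/d$ be the centering matrix. The Nash-Sutcliffe loss of a prediction $z$ for a nonconstant series $y$ is

$$L_{\mathrm{NS}}(z,y)=1-\mathrm{NSE}(z,y)=w(y)\|z-y\|^2,\qquad w(y)=1/\|Py\|^2. \tag{1.1}$$

Suppose that the series is $Y\sim N(m,\sigma^2I)$ with $d\ge4$, and that the forecaster knows $m$. We will see that a flattened version of $m$ has a higher expected NSE than $m$, unless $m$ is constant. For $d=4$, a weak signal should be reported at one third of its amplitude. For $d=100$, no distortion of any signal gains more than $6.6\times10^{-5}$.

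### 1.2 Problem formulation and contributions

Write $W=w(Y)$. The main theorem of Tyralis and Papacharalampous (2026a), hereafter TP, states that $L_{\mathrm{NS}}$ is strictly consistent for the Nash-Sutcliffe functional

$$T=\mathbb E[WY]/\mathbb E[W], \tag{1.2}$$

provided that $Y$, $W$ and $WY$ are integrable. The theorem treats all components of the prediction as issued at once. TP also prove that $T=\mathbb E[Y]$ for independent, identically distributed Gaussian components with $d\ge4$. In their Section 6.1, they observe near-equality for other Gaussian series, suggest that Gaussianity is the reason, and pose the proof as an open problem.

We obtain the following results.

(i) Theorem 1 gives a necessary and sufficient condition for strict consistency. Each component of the forecast may use its own information.

(ii) Theorem 2 shows that, for centrally symmetric distributions, $T$ is strictly flatter than the center outside one degenerate case. Exact equality therefore fails for general Gaussian series.

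(iii) Theorem 3, our main quantitative result, proves near-equality for Gaussian series with arbitrary mean and dependence. Its bound is attained.

(iv) Theorem 4 gives a bound of the same, optimal, order for all log-concave series.

(v) Theorem 5 identifies the transformations of $L_{\mathrm{NS}}$ that elicit the Gaussian mean exactly.

(vi) Theorem 6 extends near-equality to Gaussian forecasts that are updated over time.

### 1.3 Manuscript structure

Section 2 discusses earlier work and Section 3 collects the background. Sections 4 and 5 state the results, which are applied in Section 6 and discussed in Section 7. Section 8 concludes. Appendix A contains the proofs.

## 2. Literature review

### 2.1 Statistics and forecasting literature

Gneiting (2011) describes how weighting a loss changes the functional it elicits, and TP derive eq. (1.2) from that result. Frongillo and Kash (2015) treat vector ratios of expectations, and Holzmann and Eulert (2014) treat information sets. For scalar relative errors, Park and Stefanski (1998) find the optimal predictor, while Tofallis (2015) examines underprediction and a logarithmic remedy. Thompson (1990) proposes logarithms of mean squared error ratios for comparisons across series.

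For probability forecasts, Murphy (1973) shows that sample skill scores can be hedged but are approximately proper in large samples; see also Wheatcroft (2019). Theorems 3, 4 and 6 are finite-length results of this kind for the NSE of dependent series.

### 2.2 Geosciences literature

The NSE is due to Nash and Sutcliffe (1970). Mathevet et al. (2006) introduce a bounded version, and Kratzert et al. (2019) regularize the denominator. Gupta et al. (2009) and Tyralis and Papacharalampous (2026b) show that NSE-optimal fits vary less than the observations, as ordinary least squares fits do. The flattening in Theorem 2 is an additional effect, measured against the true mean.

## 3. Theoretical background

Throughout, $Y$ is a random vector in $\mathbb R^d$ with $PY\ne0$ almost surely. Vector norms are Euclidean and matrix norms are operator norms.

### 3.1 Forecasts and strict consistency

Let $\mathcal G_1,\dots,\mathcal G_d$ be $\sigma$-algebras, where $\mathcal G_i$ is the information available for predicting $Y_i$. A forecast is a random vector $Z$ such that each $Z_i$ is $\mathcal G_i$-measurable. Its risk is

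$$R(Z)=\mathbb E[L_{\mathrm{NS}}(Z,Y)]\in[0,\infty].$$

When all $\mathcal G_i$ are trivial, forecasts are deterministic vectors, as in TP. We call this the static setting.

**Definition 1** (after Gneiting 2011): A loss is strictly consistent for $T$ if $T$ minimizes the expected loss among all forecasts and every minimizer equals $T$ almost surely. It is strictly consistent on a class of distributions if this holds for each member.■

### 3.2 Effective length

For a series with mean $m$ and covariance matrix $\Sigma\neq0$, define the effective length

$$r=\operatorname{tr}(P\Sigma)/\|\Sigma\|. \tag{3.1}$$

This is a centered version of the effective rank. It equals $d-1$ when $\Sigma=\sigma^2I$.

Rescaling the series and the forecast together changes neither $r$ nor the loss. In the proofs we therefore take $\|\Sigma\|=1$.

Let $k$ be the rank of $\Sigma$. Write $Y=m+BX$, where $BB^{\mathrm T}=\Sigma$ and $X\in\mathbb R^k$ is isotropic, that is, centered with identity covariance. After a rotation of $X$, we have $B^{\mathrm T}PB=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Decompose $Pm=PB\alpha+v$, with $v$ orthogonal to the range of $PB$ and $\alpha_j=0$ whenever $\lambda_j=0$. With $b=\|v\|^2$,

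$$Q:=\|PY\|^2=b+\sum_j\lambda_j(X_j+\alpha_j)^2,\qquad 0\le\lambda_j\le1,\qquad \sum_j\lambda_j=r. \tag{3.2}$$

### 3.3 Log-concave distributions

A distribution is log-concave if it has a log-concave density on the affine hull of its support. Affine images of log-concave distributions are log-concave. For Theorem 4 only, we use three results on an isotropic log-concave vector $X\in\mathbb R^k$.

(F1) $\operatorname{Var}(\|X\|^2)\le Ck$ for a universal constant $C$. This is the thin-shell theorem of Klartag and Lehec (2025, Theorem 1.1). Chen and Klartag (2026) give a second proof, with $C=8$.

(F2) For $\beta\ge1$ and every polynomial $f$ of degree at most two, $\|f(X)\|_{L^\beta}\le C_\beta\|f(X)\|_{L^1}$, where $C_\beta$ depends only on $\beta$ (Carbery and Wright 2001).

(F3) The density of $X$ is bounded by a constant that depends only on $k$ (Lovász and Vempala 2007, Theorem 5.14(e)).

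## 4. The Nash-Sutcliffe functional and the mean

Section 4.1 allows arbitrary information. Sections 4.2 to 4.5 concern the static setting.

### 4.1 A necessary and sufficient condition for strict consistency

For $a>0$, let $W_a=1/(\|PY\|^2+a)$ be the weight of the extended loss considered by TP.

**Theorem 1**: For any distribution and any $\mathcal G_1,\dots,\mathcal G_d$, the risk has an almost surely unique minimizer if and only if some forecast has finite risk. In that case the minimizer is

$$T_i=\lim_{a\downarrow0}\frac{\mathbb E[W_aY_i\mid\mathcal G_i]}{\mathbb E[W_a\mid\mathcal G_i]},\qquad i=1,\dots,d. \tag{4.1}$$

It equals $\mathbb E[WY_i\mid\mathcal G_i]/\mathbb E[W\mid\mathcal G_i]$ wherever this denominator is finite. Every forecast satisfies

$$R(Z)=R(T)+\mathbb E[W\|Z-T\|^2]. \tag{4.2}$$

In the static setting, some forecast has finite risk if and only if

$$\mathbb E[W(\bar Y-y_0)^2]<\infty\quad\text{for some }y_0\in\mathbb R. \tag{4.3}$$

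Then $T$ is given by eq. (1.2) if $\mathbb E[W]<\infty$, and $T=y_0\mathbf 1$ otherwise.■

See Proof A.1. Condition (4.3) says that Student's statistic for the series has a finite second moment for some null value. It requires no moments of $Y$. For instance, it holds for the spherical Cauchy distribution when $d\ge4$, because the statistic then has Student's distribution with $d-1$ degrees of freedom.

The assumptions of TP do not imply (4.3). Take $Y=v+\eta\mathbf 1$, with $v$ a fixed nonconstant vector and $\eta$ of finite mean and infinite variance. Every static risk is then infinite, and their theorem must be read as a statement about expected loss differences.

A nondegenerate Gaussian series satisfies (4.3) exactly when $d\ge4$, so no truncation is needed. Sufficiency is shown in Proof A.3. For $d\le3$, the vector $PY$ has a positive continuous density in dimension at most two, so $\mathbb E[W]=\infty$. Since $\operatorname{Var}(\bar Y\mid PY)$ is a positive constant, (4.3) fails.

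### 4.2 Symmetric distributions

The quantity $\|Pz\|$ is proportional to the standard deviation of the prediction $z$ over time.

**Theorem 2**: Let $Y=m+\varepsilon$, where $\varepsilon$ and $-\varepsilon$ have the same distribution. Assume (4.3) and $\mathbb E[W]<\infty$. If $\langle Pm,\varepsilon\rangle=0$ almost surely, then $T=m$. Otherwise,

$$\|PT\|<\|Pm\|.$$

In particular, for a nondegenerate Gaussian series with $d\ge4$, we have $T=m$ if and only if $m$ is a multiple of $\mathbf 1$.■

See Proof A.2.

### 4.3 The sharp bound for Gaussian distributions

We measure the departure from the mean by the regret

$$\Delta=R(m)-R(T).$$

This is the largest gain in expected NSE that any prediction can achieve over $m$. By eq. (4.2), $\Delta=\mathbb E[W]\,\|T-m\|^2$.

For $r>2$, $\tau\ge0$ and $j=0,1$, define

$$M_j(\tau)=\frac12\int_0^1u^j(1-u)^{r/2-2}e^{-\tau u/2}\,\mathrm du,\qquad c(r)=\max_{\tau\ge0}\frac{\tau M_1(\tau)^2}{M_0(\tau)}. \tag{4.4}$$

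**Theorem 3**: Let $Y\sim N(m,\Sigma)$ have effective length $r>2$.

(i) The regret satisfies $\Delta\le c(r)<\infty$.

(ii) The bound is attained for every $d\ge4$. If $\Sigma=\sigma^2I$ and $\tau=\|Pm\|^2/\sigma^2$, then

$$T=m-\frac{M_1(\tau)}{M_0(\tau)}Pm,\qquad \Delta=\frac{\tau M_1(\tau)^2}{M_0(\tau)}. \tag{4.5}$$

(iii) If $r>4$, then $2/(r+\tau)\le M_1(\tau)/M_0(\tau)\le2/(r-4+\tau)$ and

$$\frac{16}{27r^2}\le c(r)\le\frac{16}{27(r-4)^2}. \tag{4.6}$$

(iv) The bound $\Delta\le c(r)$ also holds for $m+\sqrt V\,G$, where $G\sim N(0,\Sigma)$ and $V>0$ is any random variable independent of $G$. Here $r$ is computed from $\Sigma$.

(v) The assumption $r>2$ cannot be dropped: $\Delta$ is unbounded over nondegenerate Gaussian series with $d=4$ and $r=2$.■

See Proof A.3. At a given integer effective length, a signal in white noise is thus the worst case. Part (iv) covers all multivariate Student distributions.

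### 4.4 Log-concave distributions

Near-equality requires neither Gaussianity nor symmetry.

**Theorem 4**: There is a universal constant $C$ such that every log-concave series with $r\ge3$ satisfies (4.3) and

$$\Delta\le C/r^2.$$

The order is optimal even for a constant mean. For $d\ge4$ independent standard exponential components, $T=(1-2/d)\mathbf 1$ and $\Delta\ge4/(d(d-1))$.■

See Proof A.4. Some assumption beyond the covariance is necessary. Consider the equal mixture of $N(0,\delta^2I)$ and $N(2v,I)$, where $d\ge4$ and $v$ is a unit vector orthogonal to $\mathbf 1$. It has $m=v$ and $r\ge(d-1)/3$. As $\delta\to0$, the risk $R(m)$ diverges while $R(0)$ is finite and constant. Hence $\Delta\to\infty$.

### 4.5 Transformations that elicit the mean exactly

**Theorem 5**: Let $d\ge4$. Let $\psi:(0,\infty)\to\mathbb R$ be continuously differentiable, with $|\psi'(x)|\le K(1+1/x)$ for some $K$. Then $\psi(L_{\mathrm{NS}})$ is strictly consistent for the mean on the class of nondegenerate Gaussian distributions if and only if

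$$\psi(x)=\gamma\log x+\gamma_0\quad\text{for some }\gamma>0,\ \gamma_0\in\mathbb R.\ ■$$

See Proof A.5. The theorem excludes the square root and the bounded transformation $x/(1+x)$, which corresponds to the criterion of Mathevet et al. (2006).

## 5. Forecasts updated over time

Operational forecasts are issued as data arrive, and the NSE is computed afterwards over the whole period. Theorem 1 identifies the optimal forecast in this setting. The next result compares it with the conditional mean.

**Theorem 6**: Let $Y$ and a finite set of covariates be jointly Gaussian, and let each $\mathcal G_i$ be generated by some of these variables. Put $\hat Y_i=\mathbb E[Y_i\mid\mathcal G_i]$ and $\Omega=\operatorname{Cov}(Y-\hat Y)$. If $r>4$, then

$$R(\hat Y)-R(T)\le\frac{\|\Omega\|}{\|\Sigma\|}\cdot\frac{4}{(r-2)(r-4)}. \tag{5.1}$$

For one-step-ahead forecasts, where the $\mathcal G_i$ increase and $Y_1,\dots,Y_{i-1}$ are $\mathcal G_i$-measurable, we have $\|\Omega\|\le\|\Sigma\|$. The resulting order $r^{-2}$ is optimal.■

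See Proof A.6.

## 6. Applications

### 6.1 The simulation experiments of TP

Experiment #1c of TP has $d=100$, $\Sigma=4I$ and a nonconstant mean. By Theorem 2, the two functionals differ. By Theorem 3, the regret is at most $c(99)$, which lies between $6.0\times10^{-5}$ and $6.6\times10^{-5}$.

TP report an in-sample difference of $6.9\times10^{-5}$. That figure includes the advantage of fitting to the sample. For comparison, their Experiment #1a has zero population regret and an in-sample difference of $2.1\times10^{-5}$. Their log-normal experiments, which show large differences, fall outside Theorems 3 and 4.

### 6.2 Nash-Sutcliffe regression

Suppose that $Y\sim N(m(x),\sigma^2I)$ given predictors $x$, with $d\geq4$. Equation (4.5) gives the optimal prediction at each $x$. As the signal $Pm(x)$ becomes weak, its optimal multiplier tends to

$$1-M_1(0)/M_0(0)=(d-3)/(d-1).$$

With ten components, the loss therefore rewards attenuating a weak signal by about 22%.

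### 6.3 Stationary errors

Let $Y$ be any deterministic signal plus stationary Gaussian noise with variance $\sigma^2$ and autocorrelations $\rho_j$. Put $\vartheta=\sum_{j\in\mathbb Z}|\rho_j|$. Then $\|\Sigma\|\le\sigma^2\vartheta$ and $\operatorname{tr}(P\Sigma)\ge d\sigma^2-\|\Sigma\|$, so $r\ge d/\vartheta-1$. For $d>5\vartheta$, Theorem 6 bounds the regret of the one-step-ahead conditional mean by

$$\frac{4\vartheta^2}{(d-3\vartheta)(d-5\vartheta)}.$$

For ten years of daily data and first-order autoregressive noise with coefficient $0.9$, this is below $1.2\times10^{-4}$.

## 7. Discussion

Theorem 1 applies separately to each member of a collection of series. The expected average NSE thus has a unique maximizer even when the series have different distributions, provided each may receive its own forecast and admits one of finite risk.

For Gaussian series of small effective length, the regret of the mean can be substantial. Theorem 5 then supports aggregating $1-\mathrm{NSE}$ across series by the geometric mean.

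We do not determine the best constants in Theorems 4 and 6, and Theorem 6 is proved only for Gaussian series. All bounds concern expected scores and do not include estimation error.

## 8. Conclusions

The Nash-Sutcliffe loss is strictly consistent exactly when some forecast has finite expected loss, whatever information the forecaster holds. Gaussianity does not make the elicited functional equal to the mean. The near-equality observed by TP follows from the large effective length of their series. The worst Gaussian regret is asymptotic to $16/(27r^2)$, and the same order holds throughout the log-concave class.

## Appendix A Proofs

**Proof A.1** (Theorem 1):

If every risk is infinite, every forecast is a minimizer. Suppose instead that $R(Z^0)<\infty$. Fix $i$, write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal G_i]$, and put

$$\xi=Y_i-Z^0_i,\qquad s=\mathbb E_i[W\xi^2],\qquad h=\mathbb E_i[W],\qquad h_a=\mathbb E_i[W_a].$$

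Almost surely, $s<\infty$, $0<h_a\le1/a$, and $h_a\uparrow h$ as $a\downarrow0$. The Cauchy-Schwarz inequality gives $\mathbb E_i[W_a|\xi|]\le\sqrt{h_as}$. The ratio in eq. (4.1) is therefore well defined and equals $Z_i^0+\mathbb E_i[W_a\xi]/h_a$.

On $\{h<\infty\}$, we have $\mathbb E_i[W|\xi|]\le\sqrt{hs}$. Dominated convergence gives $T_i=\mathbb E_i[WY_i]/h$. Expanding the square, for any forecast $Z$,

$$\mathbb E_i[W(Z_i-Y_i)^2]=\mathbb E_i[W(T_i-Y_i)^2]+h(Z_i-T_i)^2. \tag{A.1}$$

On $\{h=\infty\}$, we have $|\mathbb E_i[W_a\xi]|/h_a\le\sqrt{s/h_a}\to0$, so $T_i=Z_i^0$. Equation (A.1) holds here too, with $0\cdot\infty=0$. It is trivial where $Z_i=T_i$. Elsewhere both sides are infinite, because

$$h(Z_i-T_i)^2\le2\,\mathbb E_i[W(Z_i-Y_i)^2]+2s.$$

Taking expectations and summing over $i$ gives eq. (4.2). The choice $Z=Z^0$ shows that $R(T)<\infty$. Since $W>0$, the minimizer is unique.

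Finally,

$$L_{\mathrm{NS}}(z,Y)=W\|Pz-PY\|^2+dW(\bar z-\bar Y)^2.$$

Thus $R(z)<\infty$ implies (4.3) with $y_0=\bar z$. Conversely, (4.3) makes $R(y_0\mathbf 1)=1+d\,\mathbb E[W(\bar Y-y_0)^2]$ finite. The static formulas for $T$ follow by taking $Z^0=y_0\mathbf 1$.■

**Proof A.2** (Theorem 2):

Put $x_\pm=P(m\pm\varepsilon)$ and $W_\pm=\|x_\pm\|^{-2}$. Both weights have expectation $\mathbb E[W]$. They are equal exactly when $\langle Pm,\varepsilon\rangle=0$. By symmetry,

$$\mathbb E[W](T-m)=\tfrac12\mathbb E[(W_+-W_-)\varepsilon],\qquad \mathbb E[W]\,PT=\tfrac12\mathbb E[W_+x_++W_-x_-].$$

If $W_+=W_-$ almost surely, the first identity gives $T=m$.

Otherwise $Pm\ne0$. Expanding the square shows that

$$\|W_+x_++W_-x_-\|^2=W_+W_-\|x_++x_-\|^2=4W_+W_-\|Pm\|^2.$$

The second identity and the strict inequality between geometric and arithmetic means now give

$$\mathbb E[W]\,\|PT\|\le\|Pm\|\,\mathbb E\big[\sqrt{W_+W_-}\big]<\|Pm\|\,\mathbb E[W].$$

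For a nondegenerate Gaussian series, $\langle Pm,\varepsilon\rangle$ vanishes almost surely only when $Pm=0$. The integrability assumptions are verified in Step 1 below.■

**Proof A.3** (Theorem 3):

We use the standard representation of negative moments by Laplace transforms (Cressie et al. 1981). For $\Sigma=\sigma^2I$, the resulting expectations are those familiar from James and Stein (1961). Steps 2 and 3 reduce a general covariance matrix to that form.

**Step 1: An integral formula.** Use eq. (3.2), with $X$ standard Gaussian. In this step we assume only that at least three $\lambda_j$ are positive. This holds if $r>2$, and also if $\Sigma$ is positive definite and $d\ge4$. For $t>0$, define

$$u_j(t)=\frac{t\lambda_j}{1+t\lambda_j},\qquad D(t)=\prod_j(1+t\lambda_j)^{-1/2},\qquad A(t)=bt+\sum_j\alpha_j^2u_j(t).$$

Completing the square gives

$$\varphi(t):=\mathbb E[e^{-tQ/2}]=D(t)e^{-A(t)/2},\qquad \mathbb E[X_je^{-tQ/2}]=-\alpha_ju_j(t)\varphi(t).$$

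For $\beta>0$, the gamma integral gives

$$\mathbb E[W^\beta]=\frac1{2^\beta\Gamma(\beta)}\int_0^\infty t^{\beta-1}\varphi(t)\,\mathrm dt. \tag{A.2}$$

Since $\varphi\le D=O(t^{-3/2})$, the moment $\mathbb E[W^{4/3}]$ is bounded uniformly in $m$. By Hölder's inequality, so is $R(m)$. Hence Theorem 1 applies and $T$ is given by eq. (1.2).

Let $p=\varphi/\int\varphi$, a probability density on $(0,\infty)$, and write $\mathbb E_p$ for integration against it. From $W=\frac12\int_0^\infty e^{-tQ/2}\mathrm dt$ and Fubini's theorem,

$$\mathbb E[W]=\tfrac12\int_0^\infty\varphi,\qquad T-m=-B\big(\alpha_j\mathbb E_p[u_j]\big)_{j=1}^k. \tag{A.3}$$

Put $u(t)=t/(1+t)$. Since $\|B\|=1$ and $u_j\le u$,

$$\|T-m\|^2\le\sum_j\alpha_j^2\,\mathbb E_p[u_j]^2\le\mathbb E_p[u]\,\mathbb E_p[A]. \tag{A.4}$$

The last factor is finite because $Ae^{-A/2}$ is bounded and $D$ is integrable.

**Step 2: Replacing the mean by one parameter.** As $\tau$ runs over $[0,\infty)$, the integral $\int De^{-\tau u/2}$ decreases continuously from $\int D\ge\int\varphi$ towards zero. Choose $\tau$ so that it equals $\int\varphi$. Then

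$$q=De^{-\tau u/2}\Big/\int\varphi$$

is a probability density, and $\log(q/p)=(A-\tau u)/2$. The inequality $\log x\le x-1$ gives $\mathbb E_p[\log(q/p)]\le0$, that is,

$$\mathbb E_p[A]\le\tau\,\mathbb E_p[u]. \tag{A.5}$$

Because $\lambda_j\le1$, the ratio

$$\frac{A(t)}{u(t)}=b(1+t)+\sum_j\alpha_j^2\lambda_j\frac{1+t}{1+t\lambda_j}$$

is nondecreasing. The difference $p-q$ has the sign of $\tau-A/u$. Thus there is $t_0\in[0,\infty]$ such that $p\ge q$ before $t_0$ and $p\le q$ after it. With $u(\infty)=1$, we have $(u-u(t_0))(p-q)\le0$. Integration gives $\mathbb E_p[u]\le\mathbb E_q[u]$. Together with eqs. (A.4) and (A.5), this yields

$$\|T-m\|^2\le\tau\,\mathbb E_q[u]^2. \tag{A.6}$$

**Step 3: Replacing the eigenvalues by their sum.** Assume now that $r>2$. The function $D(t)(1+t)^{r/2}$ equals one at zero and has logarithmic derivative

$$\frac12\sum_j\lambda_j\left(\frac1{1+t}-\frac1{1+t\lambda_j}\right)\le0.$$

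It is therefore nonincreasing, and

$$D(t)\le(1+t)^{-r/2}. \tag{A.7}$$

The substitution $u=t/(1+t)$ shows that

$$M_j(\tau)=\tfrac12\int_0^\infty u^j(1+t)^{-r/2}e^{-\tau u/2}\,\mathrm dt.$$

By the choice of $\tau$ and eq. (A.7), $\mathbb E[W]\le M_0(\tau)$.

The density $q$ arises from the density proportional to $(1+t)^{-r/2}e^{-\tau u/2}$ by a nonincreasing reweighting. By Chebyshev's covariance inequality, such a reweighting cannot raise the mean of the increasing function $u$. Hence $\mathbb E_q[u]\le M_1(\tau)/M_0(\tau)$, and eq. (A.6) gives

$$\Delta=\mathbb E[W]\,\|T-m\|^2\le\tau M_1(\tau)^2/M_0(\tau).$$

The right side is continuous in $\tau$ and at most $\tau M_1(\tau)$. Splitting the integral in eq. (4.4) at $u=1/2$ shows that $M_1(\tau)=O(\tau^{-2})$. The maximum defining $c(r)$ is therefore finite and attained. This proves (i).

**Step 4: Equality.** If $\Sigma=I$, then $d-1$ of the $\lambda_j$ equal one and the remaining one is zero. Moreover, $b=0$ and $B\alpha=Pm$. Thus $D=(1+t)^{-r/2}$ and $A=\|Pm\|^2u$. Equation (A.3) becomes eq. (4.5), which proves (ii).

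**Step 5: Bounds on $c(r)$.** Let $r>4$. Consider the function $(1-u)^{r/2-2}e^{-\tau u/2}$, extended by zero for $u\ge1$. Its ratio to $e^{-(r-4+\tau)u/2}$ is nonincreasing on $(0,\infty)$ and at most one. The argument of Step 3 gives

$$M_0\le\frac1{r-4+\tau},\qquad \frac{M_1}{M_0}\le\frac2{r-4+\tau}.$$

For the lower bounds, let $N$ be Poisson with mean $\tau/2$, so that $e^{-\tau u/2}=\mathbb E[(1-u)^N]$. Then

$$M_0=\mathbb E\left[\frac1{r-2+2N}\right],\qquad M_1=\mathbb E\left[\frac2{(r-2+2N)(r+2N)}\right].$$

Chebyshev's covariance inequality and Jensen's inequality give $M_1\ge2M_0/(r+\tau)$ and $M_0\ge1/(r+\tau)$. Hence

$$\frac{4\tau}{(r+\tau)^3}\le\frac{\tau M_1^2}{M_0}\le\frac{4\tau}{(r-4+\tau)^3}.$$

For $x>0$, the maximum of $4\tau/(x+\tau)^3$ over $\tau\geq0$ is $16/(27x^2)$. This proves (iii).

**Step 6: Scale mixtures.** Let $R_V$ be the risk conditional on $V$. By scale invariance and the uniform bound of Step 1, $R_V(m)$ is bounded by a constant. Thus $R(m)<\infty$ and $T$ exists. The matrices $V\Sigma$ and $\Sigma$ have the same effective length, so (i) gives $R_V(m)\le R_V(T)+c(r)$. Taking expectations proves (iv).

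**Step 7: The threshold.** Let $d=4$ and $0<\delta<1$. Take $\Sigma\mathbf 1=\mathbf 1$, with eigenvalues $1$, $1-\delta$ and $\delta$ on $\mathbf 1^\perp$, so that $r=2$. Let $m\in\mathbf 1^\perp$ be a unit eigenvector with eigenvalue one. Equation (A.3) gives

$$\Delta=\tfrac12\,\mathbb E_p[u]^2\int_0^\infty\varphi.$$

As $\delta\to0$, we have $\varphi(t)\to(1+t)^{-1}e^{-u/2}$. Fatou's lemma gives $\int\varphi\to\infty$. Since $\varphi\le1$, the mass of $p$ on each bounded interval tends to zero, so $\mathbb E_p[u]\to1$. Hence $\Delta\to\infty$, which proves (v).■

**Proof A.4** (Theorem 4):

Use eq. (3.2), where $X$ is now isotropic and log-concave. Put $\mu=\mathbb E[Q]=b+r+\sum_j\lambda_j\alpha_j^2$. The letter $C$ denotes universal constants.

**Step 1: Fluctuations of $Q$.** Let $n(s)$ be the number of indices with $\lambda_j>s$, so that $\int_0^1n(s)\,\mathrm ds=r$. We have

$$\sum_j\lambda_j(X_j^2-1)=\int_0^1\sum_{j:\lambda_j>s}(X_j^2-1)\,\mathrm ds.$$

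By Minkowski's inequality and (F1), applied to subvectors of $X$, the $L^2$ norm of this sum is at most $C\int_0^1\sqrt{n(s)}\,\mathrm ds\le C\sqrt r$. The remaining part of $Q-\mu$ is $2\sum_j\lambda_j\alpha_jX_j$, whose variance is at most $4\mu$. Since $r\le\mu$, (F2) gives

$$\|Q-\mu\|_{L^4}\le C\sqrt\mu. \tag{A.8}$$

**Step 2: Negative moments.** We bound these through low-dimensional marginals, a device also used by Klartag (2026). Let $\ell\le r$ be a positive integer and let $0<\beta<\ell/2$.

The vector $(\ell\lambda_j/r)_j$ lies in the polytope $\{x\in[0,1]^k:\sum_jx_j=\ell\}$. The vertices of this polytope are the indicator vectors of the $\ell$-element sets $J$. Hence there are weights $\pi_J\ge0$, summing to one, with

$$Q\ge\frac r\ell\sum_J\pi_J\|X_J+\alpha_J\|^2.$$

By (F3), the densities of the subvectors $X_J$ are bounded in terms of $\ell$. Also, $\|x\|^{-2\beta}$ is integrable on the unit ball of $\mathbb R^\ell$ and is at most one outside it. Convexity of $x\mapsto x^{-\beta}$ therefore gives

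$$\|W\|_{L^\beta}\le C_{\ell,\beta}/r. \tag{A.9}$$

**Step 3: The regret.** Take $\ell=3$ and $\beta=5/4$. Hölder's inequality, (F2) and $\operatorname{tr}\Sigma\le r+1$ give

$$R(m)\le\|W\|_{L^{5/4}}\,\big\|\|Y-m\|^2\big\|_{L^5}\le C\operatorname{tr}\Sigma/r\le C.$$

This proves (4.3). Since $\Delta\le R(m)$, it also proves the bound for $3\le r<9$.

For $r\ge9$, take $\ell=9$ and $\beta=4$. The $X_j$ are centered and orthonormal in $L^2$, so Bessel's inequality gives

$$\|\mathbb E[W(Y-m)]\|^2\le\|\mathbb E[(W-1/\mu)X]\|^2\le\mathbb E[(W-1/\mu)^2]=\mu^{-2}\,\mathbb E[W^2(Q-\mu)^2].$$

By the Cauchy-Schwarz inequality and eqs. (A.8) and (A.9), this is at most $C/(\mu r^2)$. Jensen's inequality gives $\mathbb E[W]\ge1/\mu$. Therefore

$$\Delta=\|\mathbb E[W(Y-m)]\|^2/\mathbb E[W]\le C/r^2.$$

**Step 4: Exponential components.** The minimum $U=\min_iY_i$ has mean $1/d$. By lack of memory, it is independent of $Y-U\mathbf 1$, which consists of one zero and $d-1$ independent standard exponentials. Thus $Y=U\mathbf 1+S\Theta$, where $U$, $S$ and $\Theta$ are independent, $S$ is gamma distributed with shape $d-1$, and $\sum_i\Theta_i=1$.

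We have $W=S^{-2}w(\Theta)$ and $\bar Y=U+S/d$. By exchangeability, each component of $T$ equals

$$\frac{\mathbb E[W\bar Y]}{\mathbb E[W]}=\frac1d+\frac{\mathbb E[S^{-1}]}{d\,\mathbb E[S^{-2}]}=\frac1d+\frac{d-3}d=1-\frac2d.$$

Finally, $\|T-m\|^2=4/d$ and $\mathbb E[W]\ge1/\mathbb E[Q]=1/(d-1)$.■

**Proof A.5** (Theorem 5):

The growth assumption bounds $|\psi(x)|$ by a multiple of $1+x+|\log x|$. By Step 1 of Proof A.3 and the local integrability of logarithms, all expected losses below are finite.

**Sufficiency.** We have $\log L_{\mathrm{NS}}(z,Y)=\log\|z-Y\|^2+\log W$, and the last term does not involve $z$. Minimality at $m$ is an instance of the inequality of Anderson (1955). The following calculation also gives uniqueness. Frullani's integral yields

$$\mathbb E[\log\|z-Y\|^2]=\int_0^\infty\big(e^{-t}-\mathbb E[e^{-t\|z-Y\|^2}]\big)\frac{\mathrm dt}t,$$

where

$$\mathbb E[e^{-t\|z-Y\|^2}]=\det(I+2t\Sigma)^{-1/2}\exp\big(-t(z-m)^{\mathrm T}(I+2t\Sigma)^{-1}(z-m)\big).$$

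For each $t>0$, the latter expression has its unique maximum at $z=m$. Hence $\gamma\log L_{\mathrm{NS}}+\gamma_0$ is strictly consistent for the mean exactly when $\gamma>0$.

**Necessity.** Put $g(x)=x\psi'(x)$. It suffices to show that $g$ is constant. Fix a unit vector $m\in\mathbf 1^\perp$. The gradient

$$\nabla_z\psi(L_{\mathrm{NS}}(z,Y))=2g(L_{\mathrm{NS}}(z,Y))\frac{z-Y}{\|z-Y\|^2}$$

has norm at most $2K(\|z-Y\|^{-1}+W\|z-Y\|)$. Since $W\in L^{4/3}$ and $Y$ has a bounded density, this is bounded in $L^{5/4}$ uniformly for $z$ near $m$. The difference quotients in $z$ are thus uniformly integrable, and we may differentiate under the expectation.

The derivative at $z=m$ in the direction $m$ must vanish. Write $\ell(x)=L_{\mathrm{NS}}(m,m+x)$ and

$$\Phi(x)=\big(g(\ell(x))-g(\ell(-x))\big)\frac{\langle m,x\rangle}{\|x\|^2}.$$

Symmetrizing the Gaussian integral gives

$$\int_{\mathbb R^d}\Phi(x)\exp(-x^{\mathrm T}\Sigma^{-1}x/2)\,\mathrm dx=0$$

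for every positive definite $\Sigma$, with absolute convergence.

Push the signed measure $\Phi(x)e^{-\|x\|^2/2}\mathrm dx$ forward by $x\mapsto xx^{\mathrm T}$. Its Laplace transform on the space of symmetric matrices vanishes near zero, so the image measure is zero. Since $\Phi$ is even, its sign is a Borel function of $xx^{\mathrm T}$. Integrating this sign shows that $\Phi=0$ almost everywhere, and hence at every point of continuity.

Now take $x=sm+t\mathbf 1/\sqrt d$ with $0<s<1$. Then $\langle m,x\rangle\ne0$ and $\ell(\pm x)=(s^2+t^2)/(1\pm s)^2$. Given $\zeta>0$, for every sufficiently small $s>0$ we can choose $t$ with $\ell(x)=\zeta$. It follows that

$$g(\zeta)=g\left(\zeta\,\frac{(1+s)^2}{(1-s)^2}\right).$$

The continuous function $g$ therefore has right derivative zero everywhere, and is constant.■

**Proof A.6** (Theorem 6):

Take $\|\Sigma\|=1$. Equations (A.2) and (A.7) give

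$$\mathbb E[W^2]\le\frac14\int_0^\infty t(1+t)^{-r/2}\,\mathrm dt=\frac1{(r-2)(r-4)}. \tag{A.10}$$

In particular, $R(\hat Y)<\infty$ and Theorem 1 applies.

Express $Y$ and the covariates as affine functions of one standard Gaussian vector $X$. Write $Y=m+BX$ and $Y-\hat Y=HX$, so that $\|B\|=1$ and $\|H\|^2=\|\Omega\|$. The error $Y_i-\hat Y_i$ is uncorrelated with the variables generating $\mathcal G_i$. Thus $\mathcal G_i$ is generated by linear forms of $X$ orthogonal to the $i$th row of $H$.

The gradient of $W_a$ with respect to $X$ is $-2W_a^2B^{\mathrm T}PY$. Gaussian integration by parts along the $i$th row of $H$ (Stein 1981) gives

$$\mathbb E_i[W_a(Y_i-\hat Y_i)]=-2\,\mathbb E_i[W_a^2(HB^{\mathrm T}PY)_i].$$

The integrands are dominated by $W|Y_i-\hat Y_i|$ and $\|H\|W^{3/2}$, which are integrable by eq. (A.10). Let $a\downarrow0$ and put $\eta=-2W^2HB^{\mathrm T}PY$. We obtain

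$$T_i-\hat Y_i=\mathbb E_i[\eta_i]/\mathbb E_i[W].$$

By eq. (4.2) and the conditional Cauchy-Schwarz inequality,

$$R(\hat Y)-R(T)=\sum_i\mathbb E\left[\frac{\mathbb E_i[\eta_i]^2}{\mathbb E_i[W]}\right]\le\mathbb E\left[\frac{\|\eta\|^2}W\right]\le4\|\Omega\|\,\mathbb E[W^3\|PY\|^2]=4\|\Omega\|\,\mathbb E[W^2].$$

Equation (A.10) now gives eq. (5.1).

One-step-ahead errors are uncorrelated, and their variances are at most $\Sigma_{ii}$. Hence $\|\Omega\|\le\|\Sigma\|$ in that case.

For optimality, take $\Sigma=I$, no covariates, and the extremal mean of Theorem 3(ii). Then $\hat Y=m$. Static predictions remain available, so $R(\hat Y)-R(T)\ge c(r)\ge16/(27r^2)$.■

## References

Anderson TW (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6:170–176.

Carbery A, Wright J (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8:233–248.

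Chen Y, Klartag B (2026) Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

Cressie N, Davis AS, Folks JL, Policello GE (1981) The moment-generating function and negative integer moments. *The American Statistician* 35:148–150.

Frongillo R, Kash IA (2015) Vector-valued property elicitation. *Proceedings of Machine Learning Research* 40:710–727.

Gneiting T (2011) Making and evaluating point forecasts. *Journal of the American Statistical Association* 106:746–762.

Gupta HV, Kling H, Yilmaz KK, Martinez GF (2009) Decomposition of the mean squared error and NSE performance criteria: Implications for improving hydrological modelling. *Journal of Hydrology* 377:80–91.

Holzmann H, Eulert M (2014) The role of the information set for forecasting, with applications to risk management. *Annals of Applied Statistics* 8:595–621.

James W, Stein C (1961) Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability* 1:361–379.

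Klartag B (2026) Revisiting the Bobkov-Chistyakov-Götze theorem on approximately Gaussian marginals. arXiv:2610.16740.

Klartag B, Lehec J (2025) Thin-shell bounds via parallel coupling. arXiv:2507.15495.

Kratzert F, Klotz D, Shalev G, Klambauer G, Hochreiter S, Nearing G (2019) Towards learning universal, regional, and local hydrological behaviors via machine learning applied to large-sample datasets. *Hydrology and Earth System Sciences* 23:5089–5110.

Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30:307–358.

Mathevet T, Michel C, Andréassian V, Perrin C (2006) A bounded version of the Nash-Sutcliffe criterion for better model assessment on large sets of basins. *IAHS Publication* 307:211–219.

Murphy AH (1973) Hedging and skill scores for probability forecasts. *Journal of Applied Meteorology* 12:215–223.

Nash JE, Sutcliffe JV (1970) River flow forecasting through conceptual models part I: A discussion of principles. *Journal of Hydrology* 10:282–290.

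Park H, Stefanski LA (1998) Relative-error prediction. *Statistics & Probability Letters* 40:227–236.

Stein CM (1981) Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9:1135–1151.

Thompson PA (1990) An MSE statistic for comparing forecast accuracy across series. *International Journal of Forecasting* 6:219–227.

Tofallis C (2015) A better measure of relative prediction accuracy for model selection and model estimation. *Journal of the Operational Research Society* 66:1352–1362.

Tyralis H, Papacharalampous G (2026a) Learning with the Nash-Sutcliffe loss. arXiv:2603.00968.

Tyralis H, Papacharalampous G (2026b) Kling-Gupta linear regression. arXiv:2606.09391.

Wheatcroft E (2019) Interpreting the skill score form of forecast performance metrics. *International Journal of Forecasting* 35:573–579.
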